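# Matching Bounds for Discrete Memoryless Channels with Input Constraints in the Finite Blocklength Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the largest code of length $n$ and average error probability $\varepsilon$ for a discrete memoryless channel, under a cost constraint or any other constraint on the codeword types. We show that, at every $n$, the minimax converse is achievable to within $\frac12\min\{L,\log n\}+K$ nats. Here $K$ depends only on $\varepsilon$ and the alphabet sizes, and $L$ measures the range of the information density. The factor $\frac12$ is best possible, and $L$ stays bounded for every fixed channel and cost constraint. Two refinements hold when the optimal input is unique and has positive dispersion. In the nonlattice case the gap is asymptotically at most Euler's constant, which is less than one bit. For an active cost constraint we determine the coefficient of $\log n$, whose possible values are $\frac12,\frac14,0,-\frac14,-\frac12$.

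## I. Introduction

This paper concerns the finite blocklength capacity of a discrete memoryless channel (DMC) with input cost. Oohama [1] gave direct and converse bounds valid for every channel, cost and length. Their remainder terms carry factors of order $n^{(|\mathcal X|-1)/2}$ and $n^{|\mathcal Y|-1}$. They therefore leave a gap of order $\log n$, with a coefficient that grows with the alphabets.

The second order term is known from [2]–[4]. Without cost, the third order term has been found for many classes of channels [5]–[9], and Moulin [7] located the constant term within one or a few nats for regular channels. With cost, and for a unique optimal input $P^*$ of positive dispersion, Kostina and Verdú [10] placed the coefficient of $\log n$ between $-\frac12(|\operatorname{supp}P^*|-1)$ and $\frac12$. Constant composition codes attain $\frac12$ under further conditions [11], [12]. Scarlett, Martinez and Guillén i Fàbregas [12] identified two ways in which such codes can fall short of it. All these expansions concern a fixed channel.

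We compare codes directly with the minimax converse [4], [13], [14], without expanding either side. This gives a bound that is uniform in the channel, the constraint and the length (Theorem 2), and a gap below one bit in the nonlattice case with a unique optimal input of positive dispersion (Theorem 3). We then evaluate the converse and close the gap of [10] at positive dispersion (Theorem 4).

The closest earlier comparisons are the following. Barman and Fawzi [15] rounded the minimax converse to a code at the price of a larger error probability. Elkayam and Feder [16] wrote the random coding error as an average of converse values, an identity we use. They bounded the rate gap for a fixed prior under a log-concavity hypothesis. Euler's constant appears as the corresponding gap for the Gaussian channel in [17]. Our new tool is a pair of operations on weights of output types, each of which acts on all input types at once.

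## II. The Capacity at Finite Blocklength

Let $W$ be a DMC with finite alphabets $\mathcal X,\mathcal Y$, rows $W_x$, and no unreachable output. Logarithms are natural, $\|\cdot\|$ is the sum of absolute values, and $\Phi$ is the normal distribution function.

Fix a nonempty set $\mathcal T$ of types of length $n$ on $\mathcal X$. A word is *admissible* if its type lies in $\mathcal T$. A cost constraint is the case
$$\mathcal T=\{P:\bar c_P\le\Gamma\},\qquad \bar c_P=\sum_xP(x)c(x).$$
Under maximum likelihood decoding, $M$ equiprobable words $\mathbf x_k$ are decoded correctly with probability
$$\frac1M\sum_{\mathbf y}\max_kW^n(\mathbf y|\mathbf x_k).\tag{1}$$
Let $M^*=M^*(n,\varepsilon)$ be the largest number of distinct admissible words with error probability at most $\varepsilon\in(0,1)$. In the notation of [1], $C_{\rm DMC}(n,\varepsilon,\Gamma|W)=\frac1n\log M^*$.

Put $\imath_P(x,y)=\log[W(y|x)/(PW)(y)]$ and $C=\max_{\bar c_P\le\Gamma}I(P,W)$. The constraint is *active* if $C<\max_PI(P,W)$. Some of our results use the following condition.

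**Condition (A).** We have $\Gamma>\min c$, the distribution $P^*$ attaining $C$ is unique, and
$$V=\sum_xP^*(x)\operatorname{Var}_{W_x}\imath_{P^*}(x,Y)>0 .$$

Under (A) we write $Q=P^*W$, $\imath=\imath_{P^*}$, $\mathcal X_0=\operatorname{supp}P^*$ and
$$\psi=nC+\sqrt{nV}\,\Phi^{-1}(\varepsilon).$$

**Theorem 1 (Hayashi [3]).** Under (A), $\log M^*(n,\varepsilon)=\psi+o(\sqrt n)$ for each $\varepsilon\in(0,1)$.

## III. Main Results

We begin with the converse bound, written in terms of types.

**Definition 1.** For an input word and its output, let $N=(N_{xy})$ count the pairs $(x,y)$, and let $t=t(N)$ be the vector of output counts. Let $T_t$ be the set of outputs with counts $t$, and put
$$\Omega(N)=|T_{t(N)}|\prod_{x,y}W(y|x)^{N_{xy}}.$$
For functions $r(x,y)$ and $g(y)$ write $r(N)=\sum N_{xy}r(x,y)$ and $g(t)=\sum t_yg(y)$. When the input has type $P$, the law of $N$ is $p_P$, with expectation $E_P$. A *prior* is a distribution $\mu$ on $\mathcal T$, and a subscript $\mu$ denotes averaging over $P\sim\mu$.

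**Definition 2.** A *weight* is a function $\zeta(t)\ge0$, with mass $|\zeta|=\sum_t\zeta(t)$. For $u>0$ put
$$\phi_\zeta(N)=\min\Big\{1,\frac{\zeta(t(N))}{\Omega(N)}\Big\},\qquad A_P(\zeta)=E_P\,\phi_\zeta(N),$$
$$F(u)=\max_\zeta\min_{P\in\mathcal T}\big[A_P(\zeta)-u|\zeta|\big],\qquad f_\mu(u)=\max_\zeta\big[A_\mu(\zeta)-u|\zeta|\big].$$
Let $\bar M=\bar M(n,\varepsilon)$ be the largest real $M$ with $F(1/M)\le\varepsilon$.

The function $F$ is the minimax converse in the form of Matthews [13]. It is a linear program of size polynomial in $n$. The constant weight $\zeta\equiv Me^{-n\gamma}$, together with $|T_t|\le e^{nH(t/n)}$, recovers the converse of [1]. The following facts are known [13]–[16]. We prove them in the Appendix.

**Property 1.**

a) $F$ and $f_\mu$ are convex and nonincreasing, $F\le f_\mu$, and $F(1/\bar M)=\varepsilon$. Every code of size $M$ has error probability at least $F(1/M)$.

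b) For each $u$ there is a *saddle point* $(\mu,\zeta)$. This means that $\zeta$ attains $f_\mu(u)=F(u)$, and that $A_P(\zeta)\ge F(u)+u|\zeta|$ on $\mathcal T$ with equality on $\operatorname{supp}\mu$. In particular,
$$F(u')\ge F(u)+(u-u')|\zeta|\quad\text{for all }u'>0.\tag{2}$$

c) Define the *load* of a function $\chi(N)\in[0,1]$ as $\max_tE_\mu[\chi(N)\Omega(N)^{-1}1\{t(N)=t\}]$. Then $1-f_\mu(u)$ is the maximum of $E_\mu\chi$ over all $\chi$ of load at most $u$.

d) Draw $m\ge2$ independent words, each uniform on a type class chosen according to $\mu$. Their expected error probability is $Ef_\mu(U)$, where $\Pr\{U>u\}=(1-u)^{m-1}$ on $[0,1]$.

**Definition 3.** For a type $P$ put $n_x=nP(x)$, $\nu_{xy}=n_xW(y|x)$ and $\nu_y=\sum_x\nu_{xy}$. Fix a most likely output $b(x)$ for each input $x$. When $\nu_{xa}>0$, let $h_{xa}=|\imath_P(x,a)-\imath_P(x,b(x))|$. With maxima over these pairs, define
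$$L(P)=\max h_{xa},\qquad \sigma_P=1+\max\big(\sqrt{\nu_{xa}}\min\{1,h_{xa}\}\big),\qquad \delta_\mu=\sum_P\frac{\mu(P)}{\sigma_P}.$$
Let $I^*=\max_{P\in\mathcal T}I(P,W)$, and put
$$\mathcal T^*=\{P\in\mathcal T:I(P,W)\ge I^*-n^{-1/3}\},\qquad L=\max_{P\in\mathcal T^*}L(P),\qquad \ell=\min\{L,\log n\}.$$

Note that $(1+\sqrt n)^{-1}\le\delta_\mu\le1$. Our theorems rest on three propositions. In them, the constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $|\mathcal X|$, $|\mathcal Y|$ and, where it occurs, $\eta\in(0,\frac12)$.

**Proposition 1.** For every weight $\zeta$ and real $j\ge1$ there is a weight $\zeta^-$ with $|\zeta^-|\lesssim e^{-j}|\zeta|$ such that, for every type $P$,
$$A_P(\zeta^-)\ge A_P(\zeta)-O(j/\sigma_P).$$
Consequently, for every prior $\mu$ and all $0<u\le u_1$,
$$f_\mu(u)-f_\mu(u_1)\lesssim\delta_\mu\big(1+\log(u_1/u)\big).\tag{3}$$

**Proposition 2.** For every weight $\zeta$ there is a weight $\zeta^+\ge\zeta$ with $|\zeta^+|\lesssim e^\ell|\zeta|$ such that
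$$A_P(\zeta^+)-A_P(\zeta)\gtrsim1/\sigma_P$$
for every $P\in\mathcal T^*$ with $\eta\le A_P(\zeta)\le1-\eta$.

**Proposition 3.** There are $n_0\lesssim1$ and $B\asymp e^\ell$, with $B\ge2$, for which the following holds. Let $n\ge n_0$, and let $(\mu,\zeta)$ be a saddle point at $u$ with $F(u)\ge\eta$ and $F(u)+u|\zeta|\le1-\eta$. Then $\mu(\mathcal T^*)\ge1-1/n$ and
$$\delta_\mu\lesssim u|\zeta|+f_\mu(u)-f_\mu(Bu).$$

Our main theorem needs no assumption on the channel.

**Theorem 2.** There is a constant $K=K(\varepsilon,|\mathcal X|,|\mathcal Y|)$ such that, for every $W$, $n$ and $\mathcal T$,
$$\log\bar M(n,\varepsilon)-\tfrac12\min\{L,\log n\}-K\ \le\ \log M^*(n,\varepsilon)\ \le\ \log\bar M(n,\varepsilon).$$
The factor $\frac12$ cannot be reduced. For each $\varepsilon$ there are binary channels and cost constraints, depending on $n$, with
$$\log(\bar M/M^*)\ge\tfrac12\log n-\log\log n-O(1).$$

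**Corollary 1.** For every fixed $W$, $c$, $\Gamma\ge\min c$ and $\varepsilon$, the quantity $L$ is bounded in $n$, and hence
$$C_{\rm DMC}(n,\varepsilon,\Gamma|W)=\tfrac1n\log\bar M(n,\varepsilon)+O(1/n).$$
If all entries of $W$ are at least $w>0$, then $\log(\bar M/M^*)\le\log(1/w)+K$ for every $n$ and $\mathcal T$.

The corollary includes singular channels, zero dispersion and nonunique optimal inputs. Under (A) the gap has an explicit bound.

**Theorem 3.** Assume (A). Consider the additive group generated by the differences $\imath(x,a)-\imath(x,b)$ with $x\in\mathcal X_0$ and $W(a|x)W(b|x)>0$. Let $h$ be the infimum of its positive elements. Then, for each $\varepsilon\in(0,1)$,
$$\limsup_{n\to\infty}\,\log\frac{\bar M(n,\varepsilon)}{M^*(n,\varepsilon)}\le\gamma_{\rm E}+\frac{h^2}8,$$
where $\gamma_{\rm E}=0.577\ldots$ is Euler's constant. In the nonlattice case $h=0$, the right side is less than $0.84$ bits.

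To state the third order term we need one more definition.

**Definition 4.** Assume (A) and an active constraint. Consider the real numbers $\lambda$ for which
$$d(x):=C+\lambda(c(x)-\Gamma)-D(W_x\|Q)\ge0\quad\text{for all }x.$$
By the Kuhn–Tucker conditions they form a nonempty compact interval in $(0,\infty)$. Take its midpoint, and let $\mathcal X_1=\{x:d(x)=0\}\supseteq\mathcal X_0$. For $g:\mathcal Y\to\mathbb R$ and real $\alpha,\beta$, put
$$r(x,y)=g(y)-\alpha(\imath(x,y)-C)-\beta(c(x)-\Gamma)\qquad(W(y|x)>0).\tag{4}$$
Let $\mathcal G_0$ be the space of all $g$ such that, for some $\alpha,\beta$, the function $r(x,\cdot)$ vanishes for $x\in\mathcal X_0$ and has zero $W_x$-mean for $x\in\mathcal X_1$. Let $\mathcal G_1$ be defined by requiring that it vanish for all $x\in\mathcal X_1$. Put $k_j=\dim\mathcal G_j$.

Every output is reached from $\mathcal X_0$ (see the proof of Corollary 1), so $0\le k_1\le k_0\le2$.

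**Theorem 4.** Assume (A) and an active constraint. Then, for each $\varepsilon\in(0,1)$,
$$\log M^*(n,\varepsilon)=nC+\sqrt{nV}\,\Phi^{-1}(\varepsilon)+\kappa\log n+O(1),\qquad \kappa=\frac12-\frac{k_0+k_1}4 .$$
Each of the values $\frac12,\frac14,0,-\frac14,-\frac12$ occurs.

Under these hypotheses, every channel with positive entries has $\kappa=\frac12$. The Z-channel has $\kappa=0$, so the conditions for $\kappa=\frac12$ quoted in [10, Remark 2] do not suffice as stated. We do not determine the exact constant term, and all our results concern the average error criterion.

## IV. Proofs of the Results

Let $a\ne b(x)$ and $W(a|x)>0$. A *move* in direction $(x,a)$ is an array $v$ that transfers one count in row $x$ between the outputs $a$ and $b(x)$. If $n_x>0$ and the transfer goes from $y$ to $y'$, then
$$\frac{p_P(N+v)}{p_P(N)}=\frac{N_{xy}/\nu_{xy}}{(N_{xy'}+1)/\nu_{xy'}},\qquad
\frac{\Omega(N+v)}{\Omega(N)}=e^{\imath_P(v)}\,\frac{t_y/\nu_y}{(t_{y'}+1)/\nu_{y'}}.\tag{5}$$
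Here $|\imath_P(v)|=h_{xa}$. All four means in (5) are at least $\nu_{xa}$, and each count has variance at most its mean.

### Proof of Proposition 1

The ratio $\rho_v(t,s)=\Omega(N+sv)/\Omega(N)$ depends on $N$ only through $t=t(N)$. It equals
$$\rho_v(t,s)=\frac{|T_{t+s\,t(v)}|}{|T_t|}\prod_{x,y}W(y|x)^{sv_{xy}},$$
which defines it for all $t$, with value zero if $t+s\,t(v)$ has a negative entry. It is a product of $s$ nonincreasing one-step ratios. Hence $\rho_v(t,2s)\le\rho_v(t,s)^2$.

We construct $\zeta^-$ as follows. For each $t$, each move $v$, and each $s\in\{1,2,4,\dots\}$ with $\rho_v(t,s)\le e^{-j}$, add the mass $\zeta(t)\rho_v(t,s)$ at $t+s\,t(v)$. For fixed $t$ and $v$ these masses sum to at most $\zeta(t)\sum_{i\ge0}e^{-2^ij}\le2e^{-j}\zeta(t)$. Thus $|\zeta^-|\lesssim e^{-j}|\zeta|$.

Fix $P$. The claim is trivial if $\sigma_P\le2$. Otherwise take $(x,a)$ attaining $\sigma_P$, and put $\nu=\nu_{xa}$ and $\hat h=\min\{1,h_{xa}\}$. Then $\hat h\sqrt\nu\ge\sigma_P/2\ge1$. Let $v$ be the move in this direction with $\imath_P(v)<0$, and let $s$ be the power of two in $[2j/\hat h,4j/\hat h)$.

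By Chebyshev's inequality, $|t_y/\nu_y-1|\le\hat h/8$ for both $y\in\{a,b(x)\}$, except with probability $O(\sigma_P^{-2})$. On this event, (5) bounds every one-step ratio by $e^{-\hat h/2}$, so $\rho_v(t,s)\le e^{-j}$. Therefore
$$\phi_{\zeta^-}(N+sv)\ge\phi_\zeta(N),$$
where we set $\phi_{\zeta^-}=1$ on arrays with a negative entry.

Next use (5) and the inequality $(1-p/q)^+\le|p-1|+|q-1|$. They show that the total variation distance between $N$ and $N+v$ is at most $3/\sqrt\nu$. The distance between $N$ and $N+sv$ is then at most $3s/\sqrt\nu\le24j/\sigma_P$. This proves the bound on $A_P(\zeta^-)$.

For (3), let $\zeta$ attain $f_\mu(u)$. Choose $j=\log(u_1/u)+O(1)$ so that $u_1|\zeta^-|\le u|\zeta|$, and use $\zeta^-$ in the definition of $f_\mu(u_1)$. ∎

### Proof of Proposition 2

Extend weights by zero to $\mathbb Z^{\mathcal Y}$. Let $\mathcal M_{ab}\xi(t)$ be the largest average of $\xi\ge0$ over an interval that contains $t$ and lies in the line $t+\mathbb Z(e_a-e_b)$. The Hardy–Littlewood theorem [18] states that $\sum(\mathcal M_{ab}\xi)^2\lesssim\sum\xi^2$. Hence, for a constant $K'\ge2$ chosen below,
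$$\zeta^+=K'e^\ell\Big(\zeta+\sum_{a\ne b}\big(\mathcal M_{ab}\sqrt\zeta\,\big)^2\Big)$$
has mass $O(e^\ell|\zeta|)$.

Fix $P$ as in the statement, and let $D=\{N:\phi_\zeta(N)\ge\frac12\}$. Since $\phi_{2\zeta}-\phi_\zeta=|\phi_\zeta-1_D|$, the gain $A_P(\zeta^+)-A_P(\zeta)$ is at least $|A_P(\zeta)-p_P(D)|$. We may therefore assume that $\eta/2\le p_P(D)\le1-\eta/2$.

*Step 1: a typical box.* Use as coordinates the counts $N_i$, where $i=(x,a)$, $a\ne b(x)$ and $\nu_i>0$. Restrict $N_i$ to the nonnegative integers within $2\sqrt{|\mathcal X||\mathcal Y|\nu_i/\eta}$ of $\nu_i$. Let $s_i\asymp1+\sqrt{\nu_i}$ be their number, and put $S=\prod s_i$. Note that $s_i\ge2$ forces $\nu_i\gtrsim1$.

Let $\mathcal B$ be the part of this box where all $N_{x,b(x)}\ge0$. Chebyshev's inequality gives $p_P(\mathcal B)\ge1-\eta/4$. The restriction $N_{x,b(x)}\ge0$ matters only in rows with $n_x\lesssim1$, so $|\mathcal B|\asymp S$.

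On $\mathcal B$ we have $|N_{xy}-\nu_{xy}|\lesssim\sqrt{\nu_{xy}}$ and $|t_y-\nu_y|\lesssim\sqrt{\nu_y}$ for all $x,y$. For a move in direction $i$ between two points of $\mathcal B$, the four counts in (5) are positive integers. It follows that
$$\Big|\log\frac{p_P(N+v)}{p_P(N)}\Big|\lesssim\nu_i^{-1/2},\qquad \Big|\log\frac{\Omega(N+v)}{\Omega(N)}\Big|\le h_i+O(\nu_i^{-1/2}).\tag{6}$$
Join any two points of $\mathcal B$ by changing one coordinate at a time in a fixed order, first those that decrease and then those that increase. This path stays in $\mathcal B$. By (6), $p_P\asymp1/S$ on $\mathcal B$.

*Step 2: many lines meet both $D$ and its complement.* We count paths, as in the canonical path method [19]. There are $\gtrsim S^2$ pairs in $(\mathcal B\cap D)\times(\mathcal B\setminus D)$. The path of each pair has a straight segment that starts in $D$ and ends outside $D$. A given segment in direction $i$ belongs to $O(S/s_i)$ paths. So for some $i$ there are $\gtrsim Ss_i$ such segments.

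There are at most $S/s_i$ lines in direction $i$, each containing at most $s_i^2$ segments. Hence $\gtrsim S/s_i$ lines of $\mathcal B$ have $\gtrsim s_i$ points in $D$ and $\gtrsim s_i$ points outside $D$.

*Step 3: a window on each such line.* Let $r=\max\{1,\lfloor\sqrt{\nu_i}/\sigma_P\rfloor\}$, so that $s_i/\sigma_P\lesssim r\le s_i$. Each of these lines contains an interval $J$ of at most $r+1$ points with $\gtrsim r$ points of each kind. For bounded $r$, take two adjacent points of different kinds. For large $r$, cover the line by $O(s_i/r)$ windows of a common length at most $r$. One window has $\gtrsim r$ points in $D$, and one has $\gtrsim r$ points outside. Sliding from one to the other changes the counts by at most one per step, so some window has both properties.

On $J$ the function $\log\Omega$ varies by at most $\ell+O(1)$. If $r\ge2$, this follows from (6), because $\min\{1,h_i\}\le\sigma_P/\sqrt{\nu_i}\le1/r$. If $r=1$, it follows from $h_i\le L$ and
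$$h_i=\Big|\log\frac{\nu_{xa}/\nu_a}{\nu_{x,b(x)}/\nu_{b(x)}}\Big|\le\log\frac n{\nu_i}\le\log n+O(1).$$

*Step 4: the gain.* We have $\zeta(t(N))\ge\Omega(N)/2$ on a fixed fraction of $J$. So for every $N\in J$,
$$\big(\mathcal M_{a,b(x)}\sqrt\zeta\,\big)^2(t(N))\gtrsim e^{-\ell}\,\Omega(N).$$
For large $K'$ this gives $\phi_{\zeta^+}=1$ on $J$. Each point of $J\setminus D$ gains at least $\frac12$. The total gain is therefore $\gtrsim(S/s_i)\,r/S\gtrsim1/\sigma_P$. ∎

### Proof of Proposition 3

Put $q_P(t)=(PW)^n(T_t)$, so that $\Omega(N)=q_P(t)e^{\imath_P(N)}$ on the support of $p_P$. The second moments of $\log W(Y|X)$ and $\log(PW)(Y)$ are bounded in terms of $|\mathcal Y|$. Hence there is $K'\lesssim1$ such that
$$|\imath_P(N)-nI(P,W)|\le K'\sqrt n$$
with probability at least $1-\eta/2$. Also $p_P\{t(N)=t\}\le(n+1)^{|\mathcal X|}q_P(t)$, since $P^n$ gives its own type class probability at least $(n+1)^{-|\mathcal X|}$.

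For a type attaining $I^*$, these facts give
$$\eta\le A_P(\zeta)\le\eta/2+(n+1)^{|\mathcal X|}e^{-nI^*+K'\sqrt n}|\zeta|.$$
Since $u|\zeta|\le1$, we obtain $u\le e^{-nI^*+O(\sqrt n)}$.

Now let $P\in\operatorname{supp}\mu\setminus\mathcal T^*$. Adding $e^{nI(P,W)+K'\sqrt n}q_P$ to $\zeta$ raises $A_P$ by at least $\eta/2$ and lowers no other $A_{P'}$. By the optimality of $\zeta$,
$$\mu(P)\,\eta/2\le e^{-n^{2/3}+O(\sqrt n)}.$$
Summing over the types proves the first claim.

Choose $B$ so that Proposition 2, applied with $\eta/2$, multiplies masses by at most $B$. Let $\zeta_1$ attain $f_\mu(Bu)$, and put $\delta=f_\mu(u)-f_\mu(Bu)$. The maximization defining $f_\mu$ separates over $t$. Adding the two optimality inequalities at $t$ gives $(Bu-u)(\zeta(t)-\zeta_1(t))\ge0$. Thus $\zeta_1\le\zeta$, and $A_P(\zeta_1)\le1-\eta$ on $\operatorname{supp}\mu$. We split $\delta_\mu$ into three parts.

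First, $A_\mu(\zeta)-A_\mu(\zeta_1)\le\delta+u|\zeta|$. So the types with $A_P(\zeta_1)<\eta/2$ have total $\mu$-mass $O(\delta+u|\zeta|)$.

Second, using $\zeta_1^+$ in the definition of $f_\mu(u)$ gives $\delta\ge A_\mu(\zeta_1^+)-A_\mu(\zeta_1)$. By Proposition 2, the other types in $\mathcal T^*$ contribute $O(\delta)$.

Third, the types outside $\mathcal T^*$ contribute at most $1/n\le\delta_\mu/2$. ∎

### Proof of Theorem 2

The upper bound is Property 1a). For the lower bound, let $\eta=\frac12\min\{\varepsilon,1-\varepsilon\}$. The weight $\zeta(t)=|T_t|$ shows that $\bar M\le|\mathcal Y|^n/(1-\varepsilon)$, so we may assume $n\ge n_0$.

Take a saddle point $(\mu,\zeta)$ at $u_1=2/\bar M$, and put
$$\delta_1=\varepsilon-F(u_1),\qquad \delta_2=f_\mu(u_1)-f_\mu(Bu_1).$$
By (2), $\delta_1\ge u_1|\zeta|/2$. If $\delta_1\le\eta$, Proposition 3 applies and gives $\delta_\mu\lesssim\delta_1+\delta_2$. If $\delta_1>\eta$, the same bound follows from $\delta_\mu\le1$.

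Let $k\ge4$ and $m=\lfloor1/(ku_1)\rfloor$, and suppose that $m\ge2$. The variable $U$ of Property 1d) has density at most $m$, so $\Pr\{U\ge ku_1/2\}\ge\frac12$. By convexity,
$$f_\mu(u_1)-f_\mu(ku_1/2)\ge\delta_2\min\{1,k/(4B)\}.$$
Integrating (3) over $\{U<u_1\}$, we find
$$Ef_\mu(U)\le\varepsilon-\delta_1-\frac{\delta_2}2\min\Big\{1,\frac k{4B}\Big\}+O\Big(\frac{\delta_1+\delta_2}k\Big).$$
This is at most $\varepsilon$ when $k$ is a large constant times $\sqrt B$.

Hence some list of $m$ admissible words has error probability at most $\varepsilon$. Deleting repeated words leaves the sum in (1) unchanged. At least $(1-\varepsilon)m$ words therefore remain, and the error probability does not increase. So $M^*\gtrsim e^{-\ell/2}\bar M$. If $m<2$, this bound follows from $M^*\ge1$.

For the last claim, take binary alphabets and large $n$, with
$$c(x)=x,\quad\Gamma=1/n,\quad W(1|0)=1/n,\quad W(0|1)=\beta:=\varepsilon-n^{-1/2}.$$
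Consider a code with $m$ words of weight one, and possibly the zero word. Bound (1) using likelihood ratios with respect to the zero word, and apply Bonferroni's inequality. This gives
$$m(1-\varepsilon)\le1+n(1-\beta)\big(1-(1-1/n)^m\big)\le1+(1-\beta)\Big(m-\frac{m(m-1)}{3n}\Big).$$
Hence $M^*=O(\sqrt n)$.

On the other hand, let $\mu$ be concentrated on the words of weight one, and let $\chi=1\{N_{11}=1,\ t_1\le\log n\}$. Its load is at most $(\log n)/n$. The Chernoff bound gives $E_\mu\chi\ge1-\beta-O(1/n)\ge1-\varepsilon$. By Property 1c), $\bar M\ge n/\log n$. ∎

### Proof of Corollary 1

An optimal input gives positive probability to every output that some feasible input distribution can produce. Otherwise, mixing in a small fraction $s$ of that distribution would increase the mutual information by order $s\log(1/s)$.

Since $I^*\to C$, the types in $\mathcal T^*$ approach the compact set of optimal inputs. So for large $n$ these output probabilities are bounded below on $\mathcal T^*$, and $L$ is bounded. The second statement follows from $|\imath_P|\le\log(1/w)$. ∎

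From now on $n$ is large, and implied constants may depend on $W,c,\Gamma,\varepsilon$ and on parameters already fixed.

### Proof of Theorem 3

Fix $\theta>0$. Take a saddle point $(\mu,\zeta)$ at $u_1=e^\theta/\bar M$, and put $\delta_1=\varepsilon-F(u_1)$. Theorem 1 and Corollary 1, applied at error probabilities below $\varepsilon$, show that $\delta_1\to0$. By (2),
$$u_1|\zeta|\lesssim\delta_1,\qquad f_\mu(u_1)-f_\mu(Bu_1)\le Bu_1|\zeta|.$$
So Proposition 3 applies, and it gives $\delta_\mu\lesssim\delta_1$. The types in $\mathcal T^*$ converge to $P^*$, and $V>0$, so $\sigma_P\asymp\sqrt n$ on $\mathcal T^*$. Hence
$$\delta_\mu\asymp n^{-1/2},\qquad\delta_1\gtrsim n^{-1/2}.\tag{7}$$

Fix an integer combination $v$ of moves in the rows of $\mathcal X_0$ with $h':=\imath(v)\in(0,h+\theta]$. Let $\chi$ be optimal in Property 1c) at $u_1$. Set it to zero unless the input type is in $\mathcal T^*$ and all $|N_{xy}-\nu_{xy}|\le n^{2/3}$. This changes $E_\mu\chi$ by $O(1/n)$.

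Put $\xi_{xy}=N_{xy}/\nu_{xy}-1$ on the support of $v$. For bounded integers $k$, and uniformly on the support of $\chi$, (5) gives
$$\frac{p_\mu(N+kv)}{p_\mu(N)}=1-k\sum v_{xy}\xi_{xy}+O\big(\|\xi\|^2+n^{-1}\big),\qquad\frac{\Omega(N+kv)}{\Omega(N)}=e^{kh'+o(1)}.$$
Therefore $\chi_k(N)=\chi(N-kv)$ has load at most $e^{-kh'+o(1)}u_1$, and
$$E_\mu\chi_k=1-f_\mu(u_1)+k\,a_n+O(1/n),\tag{8}$$
where $a_n$ does not depend on $k$. We shall choose $k$ at random with mean zero, so that $a_n$ drops out.

Let $m=\lfloor e^{-\gamma_{\rm E}-h'^2/8-\theta}/u_1\rfloor$, which tends to infinity. Write $U=1-\exp(-e^{-G}/(m-1))$, where $e^{-G}$ is a unit exponential variable. Then $EG=\gamma_{\rm E}$. Take $\Theta$ so large that $\gamma':=E[G\mid|G|\le\Theta]<\gamma_{\rm E}+\theta$.

On $\{|G|\le\Theta\}$, round $(G-\gamma')/h'$ randomly to an adjacent integer $k$, preserving the conditional mean. By Hoeffding's lemma, the function $E[\chi_k\mid G]$ has load at most
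$$u_1e^{-G+\gamma'+h'^2/8+o(1)}\le U.$$
Apply Property 1c) and (8), and average over $G$. Since $k$ has mean zero,
$$E\big[(f_\mu(U)-f_\mu(u_1))1\{|G|\le\Theta\}\big]\le O(1/n).$$

We always have $U\ge\frac12u_1e^{-|G|}$. By (3) and (7), the event $\{|G|>\Theta\}$ contributes at most
$$O(n^{-1/2})\,E\big[(1+|G|)1\{|G|>\Theta\}\big],$$
with a constant independent of $\Theta$. For large $\Theta$ this is below $\delta_1/2$, by (7). Hence $Ef_\mu(U)\le\varepsilon$ for large $n$.

Finally, $V>0$ implies that the input is not a function of the output, so $H(P^*)>C$. There are thus more than $m$ admissible words. Replacing repeated words by unused ones cannot decrease (1). So $M^*\ge m$, and we let $\theta\to0$. ∎

### Proof of Theorem 4

By Corollary 1 it suffices to prove that $\bar M\asymp e^\psi n^\kappa$. Put
$$\tau=(t-nQ)/\sqrt n,\qquad V_P=\sum_xP(x)\operatorname{Var}_{W_x}\imath(x,Y).$$
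We have $\Omega(N)=Q^n(T_t)e^{\imath(N)}$. Stirling's formula gives a constant $K_0$ such that, for all $t$,
$$e^{-K_0\|\tau\|^2}\lesssim n^{(|\mathcal Y|-1)/2}Q^n(T_t)\lesssim e^{-\|\tau\|^2/4}.\tag{9}$$
The following lemma controls random thresholds.

**Lemma 1.** Let $V_P\ge V/2$. Let $\Delta\ge0$ be the maximum of boundedly many functions $a+r(N)$, with $a$ real and $|r(x,y)|$ bounded by a constant. Then, for fixed $K'$ and all real $s$,
$$p_P\big\{|\imath(N)-s|\le K'(1+\Delta^2)\big\}\lesssim n^{-1/2}E_Pe^\Delta.$$

*Proof.* Tilt the law by $e^{r(N)}$. The output letters remain independent, and their probabilities change by bounded factors. So $\imath(N)$ still has variance $\gtrsim n$. By the Berry–Esseen theorem it falls in any unit interval $J$ with probability $O(n^{-1/2})$. Summing over the functions in the maximum gives
$$E_P[e^\Delta1\{\imath(N)\in J\}]\lesssim n^{-1/2}E_Pe^\Delta.$$
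On the event in the lemma, $|\imath(N)-s|\in[j,j+1)$ forces $\Delta\ge\sqrt{(j/K'-1)^+}$. Summing over $j$ completes the proof. ∎

*Upper bound.* Choose a basis $g_1,\dots,g_{k_0}$ of $\mathcal G_0$ whose first $k_1$ members span $\mathcal G_1$. Let $\alpha_i,\beta_i,r_i$ be the corresponding data in (4). Put $w_i=1$ for $i\le k_1$, and $w_i=n^{1/4}$ otherwise. Define
$$\zeta(t)=Q^n(T_t)\exp\Big\{\psi+K_2+K_1\|\tau\|-\theta\sum_i\frac{|g_i(t)-\alpha_i(\psi-nC)|}{w_i}\Big\},$$
where $\theta,K_1,K_2$ will be chosen in this order. The term $K_1\|\tau\|$ plays the role of the net of output distributions in [5]. The last term extends the localization used for singular channels in [6], [14].

The $g_i$ have zero $Q$-mean, so they are linearly independent on vectors with zero sum. Use (9), and compare the sum over $t$ with an integral in coordinates that include the $g_i(t)$. This gives
$$|\zeta|\lesssim e^\psi\prod_i\frac{w_i}{\sqrt n}=e^\psi n^{\kappa-1/2}.$$
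We shall show that $A_P(\zeta)\ge\varepsilon+n^{-1/2}$ for all $P\in\mathcal T$. Since $F(1/\bar M)=\varepsilon$, this yields $\bar M\le\sqrt n\,|\zeta|\lesssim e^\psi n^\kappa$.

Fix $P\in\mathcal T$, and put
$$\mathsf a=\|E_P\tau\|,\qquad\mathsf d=nC-E_P\imath(N)=\sum_xn_xd(x)+\lambda n(\Gamma-\bar c_P)\ge0.$$
The only feasible distribution with $\mathsf a=\mathsf d=0$ is $P^*$. Hoffman's theorem [20] bounds the distance to a nonempty polyhedron by a constant times the violation of its defining constraints. Thus
$$\sqrt n\,\|P-P^*\|\lesssim\mathsf a+\mathsf d/\sqrt n.\tag{10}$$
Let $Z=\imath(N)-\psi$ and $R_i=(r_i(N)-E_Pr_i(N))/w_i$. Both $n(\Gamma-\bar c_P)$ and the number of letters outside $\mathcal X_1$ are $O(\mathsf d)$. So (4) gives
$$g_i(t)-\alpha_i(\psi-nC)=\alpha_iZ+w_iR_i+O(\mathsf d).$$

The squared ranges of the independent summands of $R_i$ add up to $O(\mathsf a+\mathsf d)$. Indeed, for $i\le k_1$ only letters outside $\mathcal X_1$ contribute. For $i>k_1$ only letters outside $\mathcal X_0$ contribute, and (10) bounds their number. Put
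$$\Delta=\Big(K_1\|\tau-E_P\tau\|+\theta\sum_i|R_i|-\frac{\mathsf a+\mathsf d}8\Big)^+.$$
Choose $\theta$ small, independently of $K_1$. By Hoeffding's lemma, $E_Pe^\Delta$ is then bounded by a constant depending on $K_1$. Moreover,
$$\log\frac{\zeta(t)}{\Omega(N)}\ge-Z-\frac{|Z|}2+K_2+(K_1-1)\mathsf a-\frac{\mathsf d}4-\Delta.$$
Hence $\phi_\zeta(N)=1$ whenever $Z\le\frac23(K_2+(K_1-1)\mathsf a)-\frac12\mathsf d-2\Delta$.

We have $E_PZ=-\mathsf d-\sqrt{nV}\Phi^{-1}(\varepsilon)$, and (10) gives $|\sqrt{nV_P}-\sqrt{nV}|\lesssim\mathsf a+\mathsf d/\sqrt n$. For large $K_1$ and $n$, it therefore suffices that
$$Z-E_PZ\le\sqrt{nV_P}\,\Phi^{-1}(\varepsilon)+\tfrac23K_2+\tfrac13K_1\mathsf a+\tfrac14\mathsf d-2\Delta.\tag{11}$$

Suppose first that $V_P<V/2$. By (10), $\frac13K_1\mathsf a+\frac14\mathsf d\gtrsim K_1\sqrt n$ for large $n$, with a constant independent of $K_1$. For large $K_1$, the inequalities of Chebyshev and Markov show that (11) has probability at least $(1+\varepsilon)/2$.

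Suppose next that $V_P\ge V/2$. By Lemma 1 and the Berry–Esseen theorem, (11) has probability at least
$$\Phi\Big(\Phi^{-1}(\varepsilon)+\frac{2K_2}{3\sqrt{nV_P}}\Big)-O(n^{-1/2}),$$
with a constant independent of $K_2$. For large $K_2$ this exceeds $\varepsilon+n^{-1/2}$.

*Lower bound.* If the interval in Definition 4 has positive length, then $c\equiv\Gamma$ on $\mathcal X_1$. If it is a point, then $\mathcal X_1$ has letters of cost above and below $\Gamma$. In both cases some distribution $P'$ with support $\mathcal X_1$ has cost $\Gamma=\bar c_{P^*}$. Let
$$\mathcal U=\Big\{\xi\in\mathbb R^{\mathcal X_1}:\sum_x\xi_x=\sum_x\xi_xc(x)=0\Big\}.$$

Let $\xi$ range over a unit ball of $\mathcal U$ centered at a large fixed multiple of $P'-P^*$. Round $nP^*+\sqrt n\,\xi$ to counts on $\mathcal X_1$ with sum $n$. If necessary, move $O(1)$ counts from an expensive letter to a cheap one. This produces $\gtrsim n^{\dim\mathcal U/2}$ admissible types, and we let $\mu$ be uniform on them. They satisfy $\mathsf a+\mathsf d=O(1)$, with $n_x\asymp n$ on $\mathcal X_0$ and $n_x\asymp\sqrt n$ on $\mathcal X_1\setminus\mathcal X_0$.

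Put
$$\chi(N)=1\{\imath(N)\ge\psi-K_3+K_0\|\tau\|^2\}.$$
By the Berry–Esseen theorem and Lemma 1 with $\Delta=\|\tau\|$, we have $E_\mu\chi\ge1-\varepsilon$ for a large constant $K_3$. By (9) and a geometric sum, the load of $\chi$ is $O(e^{-\psi}n^{(|\mathcal Y|-1)/2}\pi_n)$, where
$$\pi_n=\sup_{t,s}\,p_\mu\{t(N)=t,\ s\le\imath(N)\le s+1\}.$$
By Property 1c), it remains to prove that
$$\pi_n\lesssim n^{-(|\mathcal Y|-1)/2-\kappa}.\tag{12}$$

Consider real arrays on $\{(x,y):x\in\mathcal X_1,\ W(y|x)>0\}$, and three nested subspaces:

- $\mathcal E_2$ consists of the arrays with total sum zero.
- $\mathcal E_1$ consists of those whose vector of row sums lies in $\mathcal U$.
- $\mathcal E_0$ consists of those in $\mathcal E_1$ whose row $x$ is a multiple of $W_x$ for each $x\notin\mathcal X_0$.

Let $|\cdot|_n$ be the Euclidean norm on $\mathcal E_2$ rescaled by $n^{-1/2}$ on $\mathcal E_0$, by $n^{-1/4}$ on $\mathcal E_1\ominus\mathcal E_0$, and by $1$ on $\mathcal E_2\ominus\mathcal E_1$. For $\tilde N=N-nP^*\times W$, the construction of $\mu$ gives
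$$|\tilde N|_n\lesssim1+\sum_{x\in\mathcal X_1}\frac{\|N_{x\cdot}-n_xW_x\|}{\sqrt{n_x}}.$$
Applying the multinomial upper bound of (9) to each row yields
$$p_\mu(N)\lesssim n^{-(\dim\mathcal E_0+\dim\mathcal E_1)/4}e^{-|\tilde N|_n}\asymp\rho(\tilde N),$$
where $\rho$ is the probability density on $\mathcal E_2$ proportional to $e^{-|\cdot|_n}$.

Let $\Lambda$ be the linear map $N\mapsto(t(N),\imath(N))$. The density $\rho$ changes by a bounded factor under translations of bounded $|\cdot|_n$-norm, in particular within a lattice cell. Hence $\pi_n\lesssim\sup_J\rho(\Lambda^{-1}J)$, where $J$ ranges over balls of a fixed radius.

The image under $\Lambda$ of the unit ball of $|\cdot|_n$ contains $\gtrsim n^{(\dim\Lambda\mathcal E_0+\dim\Lambda\mathcal E_1)/4}$ points separated by more than the diameter of $J$. The corresponding translates of $\Lambda^{-1}J$ are disjoint and have comparable $\rho$-measure. Thus
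$$\pi_n\lesssim n^{-(\dim\Lambda\mathcal E_0+\dim\Lambda\mathcal E_1)/4}.$$

A vector $(g,-\alpha)$ annihilates $\Lambda\mathcal E_j$ exactly when $g(y)-\alpha\imath(x,y)$ is orthogonal to $\mathcal E_j$. The orthogonal complement of $\mathcal E_1$ is spanned by $1$ and $c(x)$. That of $\mathcal E_0$ is spanned by these together with the arrays that vanish on $\mathcal X_0$ and have zero $W_x$-mean in each row. So the condition says that $g-E_Qg\in\mathcal G_j$, with coefficient $\alpha$.

Since $V>0$, the function $g$ determines $\alpha$. The annihilator therefore has dimension $k_j+1$, and $\dim\Lambda\mathcal E_j=|\mathcal Y|-k_j$. This proves (12).

*The five values.* In each example the constraint is active and $\Gamma>\min c$.

1. Suppose that all entries of $W$ are positive. If $\alpha\ne0$ in (4), the rows in $\mathcal X_0$ are proportional and hence equal, which contradicts $V>0$. So $\alpha=0$ and $g=0$. Thus $\kappa=\frac12$.

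2. Take the Z-channel, or the binary erasure channel (BEC) with erasure probability $p\in(0,1)$, with unequal input costs. Exactly one output is shared by the two inputs, and it imposes one linear condition, which fixes $\beta$ in terms of $\alpha$. So $k_0=k_1=1$ and $\kappa=0$.

3. Take a BEC whose inputs both cost $1$, add a free input with its own noiseless output, and let $\Gamma$ be small. Both $\imath$ and $c$ are functions of the output. So $k_0=k_1=2$ and $\kappa=-\frac12$.

4. Modify the BEC of example 2 or 3 by appending an independent fair bit to each of its outputs. Add an input $*$ whose cost and original output law are the averages of those of the two BEC inputs. Let its appended bit be independent, with entropy $p\log2$.

   Averaging lowers the divergence from $Q$ by $(1-p)\log2$, and the biased bit restores this amount. Hence $d(*)=0$. The letter $*$ is unused, because the appended bit is fair under the unique optimal output $Q$.

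   The mean condition at $*$ holds by averaging, so $k_0$ is unchanged. But $\imath(*,\cdot)$ depends on the appended bit, which forces $\alpha=0$ in $\mathcal G_1$. Thus $(k_0,k_1)$ equals $(1,0)$ or $(2,1)$, and $\kappa$ equals $\frac14$ or $-\frac14$, respectively. ∎

## Appendix

### Proof of Property 1

Put $z(\mathbf y)=\zeta(t)/|T_t|$ on $T_t$. For $\mathbf x$ of type $P$,
$$A_P(\zeta)=\sum_{\mathbf y}\min\{W^n(\mathbf y|\mathbf x),z(\mathbf y)\}.$$
A word with decoding region $D$ has error probability at least $A_P(\zeta)-z(D)$. Averaging over disjoint regions gives the converse in a). The functions $F$ and $f_\mu$ are maxima of nonincreasing affine functions, with $F\le f_\mu$, $F(1)=0$ and $F(0+)=1$. This proves the rest of a).

We may restrict attention to $0\le\zeta(t)\le|T_t|$. The function $A_\mu(\zeta)-u|\zeta|$ is continuous, concave in $\zeta$ and affine in $\mu$. So b) follows from the minimax theorem.

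Let $\mathbf X$ be drawn as in d). Let $w_{\mathbf y}$ be the nonincreasing rearrangement of $W^n(\mathbf y|\mathbf X)$ on $(0,1)$, extended by zero. The Neyman–Pearson lemma gives
$$\int_0^uw_{\mathbf y}=\min_{z\ge0}\big[E(W^n(\mathbf y|\mathbf X)-z)^++uz\big]=\max_{0\le\chi\le1,\ E\chi\le u}E\big[\chi\,W^n(\mathbf y|\mathbf X)\big].$$
By symmetry, the optimal $z$ can be taken to depend only on $t$, and the optimal $\chi$ only on $N$. Summing over $\mathbf y$, the middle expression becomes $1-f_\mu(u)$. For fixed $\mathbf y\in T_{t(N)}$, the pair $(\mathbf X,\mathbf y)$ has counts $N$ with probability $p_\mu(N)/\Omega(N)$. This proves c).

Finally, for $m$ independent words the expectation of (1) is
$$\sum_{\mathbf y}\int_0^1(1-u)^{m-1}w_{\mathbf y}(u)\,du=E\sum_{\mathbf y}\int_0^Uw_{\mathbf y}=1-Ef_\mu(U),$$
which is d). ∎

## References

[1] Y. Oohama, "New converse bounds for discrete memoryless channels in the finite blocklength regime," arXiv:1904.04894.

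[2] V. Strassen, "Asymptotische Abschätzungen in Shannons Informationstheorie," in *Trans. 3rd Prague Conf. Inf. Theory*, 1962.

[3] M. Hayashi, "Information spectrum approach to second-order coding rate in channel coding," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[4] Y. Polyanskiy, H. V. Poor, and S. Verdú, "Channel coding rate in the finite blocklength regime," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[5] M. Tomamichel and V. Y. F. Tan, "A tight upper bound for the third-order asymptotics for most discrete memoryless channels," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[6] Y. Altuğ and A. B. Wagner, "The third-order term in the normal approximation for singular channels," arXiv:1309.5126.

[7] P. Moulin, "The log-volume of optimal codes for memoryless channels, asymptotically within a few nats," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[8] K. Fang and Z. Song, "Second-order entanglement-assisted classical capacity," arXiv:2612.20511.

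[9] Z. Baghali Khanian, M. Hayashi, D. Leung, F. Salek, and G. Smith, "Joint source–channel coding over classical–quantum channels: Second-order asymptotics and logarithmic terms," arXiv:2612.47863.

[10] V. Kostina and S. Verdú, "Channels with cost constraints: Strong converse and dispersion," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[11] P. Moulin, "The log-volume of optimal constant-composition codes for memoryless channels, within O(1) bits," in *Proc. IEEE ISIT*, 2012.

[12] J. Scarlett, A. Martinez, and A. Guillén i Fàbregas, "Refinements of the third-order term in the fixed error asymptotics of constant-composition codes," in *Proc. IEEE ISIT*, 2015.

[13] W. Matthews, "A linear program for the finite block length converse of Polyanskiy–Poor–Verdú via nonsignaling codes," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[14] Y. Polyanskiy, "Saddle point in the minimax converse for channel coding," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

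[15] S. Barman and O. Fawzi, "Algorithmic aspects of optimal channel coding," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[16] N. Elkayam and M. Feder, "A pairwise-error-probability framework for one-shot information theory," arXiv:2608.06577.

[17] G. Taricco, "Narrowing the fourth-order gap for the Gaussian channel under a maximal-power constraint," arXiv:2612.29212.

[18] G. H. Hardy and J. E. Littlewood, "A maximal theorem with function-theoretic applications," *Acta Math.*, vol. 54, 1930.

[19] M. Jerrum and A. Sinclair, "Approximating the permanent," *SIAM J. Comput.*, vol. 18, 1989.

[20] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Res. Nat. Bur. Standards*, vol. 49, 1952.
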